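# Guardrail Selection Under Network Interference Without Smoothness Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that picks a budgeted allocation from an experiment log must protect a designated group, although the allocation induces exposures that the log may never have recorded. The existing guarantee for this problem is asymptotic and requires known bounds on the curvature of each unit's response. We show that these bounds can be dropped if the log holds allocations for blocks of varying length and the selected allocation is slightly randomized. We assume outcomes in $[0,1]$ and a correct, known exposure mapping. Our rule selects an unsafe allocation with probability at most $\alpha$, in finite samples, for every response function. Under the one-hop mapping and Lipschitz responses, $\tilde O(\eta^{-3})$ non-adaptive, budget-feasible rounds bring its gain within $\eta$ of every feasible allocation that clears the guardrail by $\eta$. The rule is not told the Lipschitz constant. With that constant, $\alpha$ and the budget share fixed, the number of rounds is independent of the graph, and its order is worst-case optimal up to logarithms. Fixed-rate Bernoulli logs can require exponentially many rounds in the degree. With $D$ spillover channels that have known, bounded integer weights, $\eta^{-O(D)}$ rounds suffice on every network, and an exponent linear in $D$ is necessary. The results are statistical, and we do not give a computationally efficient rule.

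## 1 Introduction

Suppose a ride-hailing platform can pay driver incentives in a limited number of zones. Incentives pull drivers across zone borders, so a choice that raises total service can lower it in neighborhoods that are already poorly served. The platform therefore caps the loss it will accept in those neighborhoods. It has one log of randomized rounds, from which it must select an allocation or keep the status quo.

Kim, Byun and Jang [1] formulated this problem and identified its main difficulty. An allocation gives each unit an exposure, the treated share of its neighbors, and many of these exposures are missing from the log. Their method, ESGuard, pools nearby exposures and subtracts a bound on the resulting bias. That bound needs the curvature of each response. In their six-month simulations, the rule-of-thumb value bounds the true curvature for 48 percent of guarded units. Their safety guarantee is a limit on a fixed graph, in which pooling eventually stops.

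The dependence on curvature looks unavoidable, because honest confidence intervals for a regression function at a point cannot adapt to its smoothness [2, 3]. A response may look flat at every logged exposure and drop at the one deployed. Logging all exposures removes this risk, but takes a number of rounds that grows with the degree. Deploying a logged exposure does not solve the problem either, since neighborhoods overlap and exposures cannot be set one unit at a time.

We show that safe selection needs neither a curvature bound nor a log of all exposures. Holding logged allocations for several rounds reveals how much of the exposure range can hide a drop. A small random change to the selected allocation then avoids the hidden drops for most units at once. The output is one fixed allocation, judged by the safety criterion of [1].

Our contributions, all for bounded outcomes and a known exposure mapping, are:

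- **Safety for every response.** We replace the curvature-based bias bound with one computed from the design alone. The resulting rule is safe in finite samples (Theorem 1).
- **Optimal rates, independent of the graph.** Under the one-hop mapping, one log and one rule attain the optimal rate, up to logarithms, for every Hölder exponent at most one. They compete with all feasible allocations that clear the guardrail by a margin, rather than with a candidate list (Theorem 2).
- **Several spillover channels.** For Lipschitz responses, the number of rounds remains independent of the network when outcomes depend on a fixed number of neighbor counts with bounded integer weights (Theorem 3).
- **Lower bounds.** Varying the treatment rate, repeating exposures and modifying the candidate are each necessary for independence from the degree. On a star graph, giving up a curvature bound raises the cost from $\tilde O(\eta^{-5/2})$ to order $\eta^{-3}$ rounds (Theorem 4).

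## 2 Related Work

**Safe policy selection.** High-confidence policy improvement, Learn then Test and CSPI-MT deploy a candidate only after a valid test [4–6]. The closest work is [1], whose problem and binning by exposure we adopt. Dal Torrione, Park and Forastiere [7] prove finite-sample regret bounds for constrained stochastic policies, assuming bounded cluster sizes and positivity. Their constraint concerns the mean over a policy's draws, whereas ours concerns the realized allocation.

**Learning and estimation under interference.** Exposure mappings [8] underlie regret bounds for network targeting [9, 10]. Network bandits collect data adaptively, with guarantees that assume linear effects [11] or grow exponentially in neighborhood size [12]. Recent work treats minimax estimation of specified contrasts [13, 14] and transport between Bernoulli policies [15]. We know of no earlier safety guarantee for unrestricted exposure responses that comes with a degree-independent number of rounds.

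**Inference without smoothness.** Confidence bands can adapt if they need cover only most points [16]. Without smoothness, inference on a conditional mean at a random point is possible when covariate values repeat and impossible when they do not [17–19]. Lemma 1 builds on this idea, and Theorem 4(iii) adapts the impossibility argument. The lemma also uses tolerance limits [20] and Levin's device of spreading effort over dyadic scales [21]. Smoothing actions to avoid smoothness assumptions comes from continuous-action bandits [22]. The new difficulty here is that one perturbation must smooth the exposures of many overlapping neighborhoods.

**Experiment design.** Varying the treatment rate is the idea behind saturation designs [23]. Lemma 3 is a Kiefer–Wolfowitz argument [24], closely related to coverability in reinforcement learning [25]. Lemma 4 uses Esseen's method for concentration functions [26].

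## 3 Problem Formulation

**Units, allocations, and exposure.** There are $n$ units. An allocation $a\in\{0,1\}^n$ is *feasible* if $|a|\le B$, where $B\in\{1,\dots,n\}$. Write $\rho=B/n$. Unit $i$ has known weight vectors $\omega_{ij}\in\{0,\dots,K\}^D$, with $\omega_{ii}=0$ and one coordinate per spillover channel. Its count and exposure are
$$k_i(a)=\sum_j a_j\omega_{ij},\qquad e_i(a)=k_i(a)/d_i .$$
Here $d_i=k_i(\mathbf 1)$ has positive coordinates, and division is coordinatewise. The unit's *state* is $x_i(a)=(a_i,k_i(a))$. Its expected outcome is $\mu_i(x_i(a))$, where $\mu_i$ is an **arbitrary** function from states to $[0,1]$.

The *one-hop mapping* of [1] is the case $D=K=1$, with $d_i$ the degree. Adding the treated share at distance two gives $D=2$.

**Gain and guardrail.** Let $\Delta_i(a)=\mu_i(x_i(a))-\mu_i(0,0)$. For a nonempty guarded group $P$, put
$$W(a)=\frac1n\sum_i\Delta_i(a),\qquad G(a)=\frac1{|P|}\sum_{i\in P}\Delta_i(a).$$
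Given a tolerance $s>0$, the allocation is *unsafe* if $G(a)<-s$.

**Logged rounds.** Allocations $z^1,\dots,z^R$ are drawn before any outcome is seen. Outcomes satisfy $y_i^r\in[0,1]$ and
$$\mathbb E[y_i^r\mid z^1,\dots,z^R,y^1,\dots,y^{r-1}]=\mu_i(x_i(z^r)).$$
Dependence among units within a round is unrestricted.

**Selection rules and their targets.** A rule may randomize and returns a feasible $\hat a$. Abstention is $\hat a=0$. Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1]$.

- A rule is *safe* if $\Pr[G(\hat a)<-s]\le\alpha$ for every response $\mu$ and every outcome law above. The probability includes the rule's own randomization.
- It is *$\eta$-efficient at $\mu$* if, with probability at least $1-2\alpha$, we have $W(\hat a)\ge W(a)-\eta$ for every feasible $a$ with $G(a)\ge-s+\eta$.

For $\gamma\in(0,1]$ and $L\ge1$, a response is *$(\gamma,L)$-smooth* if always
$$|\mu_i(t,k)-\mu_i(t,k')|\le L\|(k-k')/d_i\|_\infty^\gamma .$$
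Smoothness is used only for efficiency, and the rule never receives $\gamma$ or $L$. Throughout, $C$ and $c$ are positive absolute constants.

## 4 Method

### 4.1 Held-block logs

Let $R\ge2$. Take the largest $J$ with $(J+2)2^J\le R$, and put $T=2^J$. Fix a *logging law* $\pi$ on allocations, and let $\pi_i$ be the induced law of unit $i$'s state.

For each level $\ell=0,\dots,J$, the log has $T/2^\ell$ blocks of $2^\ell$ rounds. Each block draws an independent allocation from $\pi$ and holds it throughout. One further control block of $T$ rounds treats nobody. Set
$$\lambda=\log(4R^2),\qquad \tau_\ell=\sqrt{\lambda/2^{\ell+1}},\qquad \theta=2\lambda\sqrt{(J+1)/T}.$$
Then $\theta^2\le C\log^4R/R$, and $\theta\ge\max\{2\tau_J,\,2/R,\,T^{-1/2}\}$.

### 4.2 Exposure-binned estimates and bias bounds

At resolution $h\in\{0,\dots,J\}$, two states share a *bin* if they have the same own treatment and the same $\lfloor2^he\rfloor$. Let $\bar y_{ib}$ be unit $i$'s mean outcome in block $b$, and let $\ell(b)$ be that block's level. We estimate the response by the smallest upper confidence limit in the bin:
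$$\hat\mu_{i,h}(x)=\min\Big\{1,\ \min_b\big(\bar y_{ib}+\tau_{\ell(b)}\big)\Big\}.$$
The inner minimum runs over non-control blocks that put unit $i$ in the bin of $x$. The baseline estimate $\hat\mu_i^0$ is the control mean minus $\tau_J$, truncated below at zero. Substituting $\hat\Delta_{i,h}(a)=\hat\mu_{i,h}(x_i(a))-\hat\mu_i^0$ for $\Delta_i(a)$ defines $\hat W_h$ and $\hat G_h$.

The estimate may exceed the truth. However, the many short blocks expose large, rare excesses, and the few long blocks expose small, common ones. Lemma 1 shows that the excess has $L^2(\pi_i)$ norm at most $\theta$ on every bin, with high probability. For a nonnegative measure $u$ on states, we therefore define
$$\beta_{i,h}(u)=\max\Big\{\sum_xu(x)f(x):\ 0\le f\le1,\ \sum_{x\in S}\pi_i(x)f(x)^2\le\theta^2\text{ for every bin }S\Big\}.$$
This functional is monotone, subadditive and positively homogeneous. With the convention $0/0=0$, it satisfies
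$$\beta_{i,h}(u)\le\|u\|_1,\qquad \beta_{i,h}(u)\le\theta\sum_S\Big(\sum_{x\in S}\frac{u(x)^2}{\pi_i(x)}\Big)^{1/2}.\tag{1}$$

Let $w_i=\frac1{2n}+\frac{\mathbf 1\{i\in P\}}{2|P|}$, so that $\sum_iw_i=1$. A law $q$ on feasible allocations, with state marginals $q_i$, has bias bound
$$\beta_h(q)=\theta+\sum_iw_i\beta_{i,h}(q_i).$$

### 4.3 Selection and guarantees

**Algorithm 1.**

1. Say that $(h,q)$ *passes* if $\hat G_h(a)-4\beta_h(q)/\alpha\ge-s$ for every $a$ in the support of $q$.
2. Give it the *score* $\min_{a\in\operatorname{supp}q}\hat W_h(a)-4\beta_h(q)/\alpha$.
3. If some passing pair has a positive score, take one with the highest score, draw $\hat a\sim q$ once, and deploy it. Otherwise abstain.

The highest score is attained, because there are finitely many supports and $\beta_h$ is continuous.

**Theorem 1 (Safety without smoothness).** *Consider a held-block log with any logging law, and any response. Let $(h,q)$ depend on the log in any way, and draw $\hat a\sim q$. With probability at least $1-\alpha$,*
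$$G(\hat a)\ge\hat G_h(\hat a)-4\beta_h(q)/\alpha\quad\text{and}\quad W(\hat a)\ge\hat W_h(\hat a)-4\beta_h(q)/\alpha .$$
*In particular, Algorithm 1 is safe.*

## 5 Results

Safety alone could be met by always abstaining. We now show that suitable logs make the rule efficient.

### 5.1 The one-hop mapping

**Theorem 2 (Rounds under the one-hop mapping).** *Let $D=K=1$. There is a logging law on feasible allocations, depending only on the graph, $P$ and $B$, under which Algorithm 1 is $\eta$-efficient:*

*(i) at every $(\gamma,L)$-smooth response, whenever*
$$\frac R{\log^4R}\ge\frac C{\rho\alpha^2\eta^2}\Big(\frac{80L}\eta\Big)^{1/\gamma};$$

*(ii) at every response, whenever $R/\log^4R\ge C\max_id_i/(\alpha\eta)^2$.*

*(iii) Part (i) also holds, with $\log^5R$ in place of $\log^4R$, for the following explicit law, whose draws may exceed the budget. Draw a rate $p\in[0,1]$ with density proportional to $\frac1{p+1/R}+\frac1{1-p+1/R}$, and treat units independently at that rate.*

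Thus one rule attains accuracy $\tilde O(R^{-\gamma/(2\gamma+1)})$ for every $\gamma$, while remaining safe if the response has no smoothness at all. The perturbation in the proof makes room in the budget and reassigns a small random set of units at a uniformly random rate. Each neighbor count then becomes uniform on a short interval.

### 5.2 Several spillover channels

Kim, Byun and Jang find that omitted spillovers can break their guarantee. A platform can protect itself by listing each suspected channel, provided that doing so is affordable. The perturbation above does not extend to this setting, because one random rate moves all of a unit's shares together. Nor can the channels be moved separately, since a neighbor in one unit's first channel may lie in another unit's second. Nevertheless, the cost does not depend on the network.

**Theorem 3 (Rounds under several channels).** *For any weights in $\{0,\dots,K\}^D$ and any $P$, $B$ and $R$, there is a logging law on feasible allocations under which Algorithm 1 is $\eta$-efficient at every $(1,L)$-smooth response, whenever*
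$$\frac R{\log^4R}\ge\Big(\frac{CDKL}{\alpha\eta}\Big)^{9D}.$$

The channels may overlap arbitrarily. The proof perturbs an allocation toward a short random list of other feasible allocations. For most units, the list spans the directions in which that unit's exposure needs to move.

### 5.3 Lower bounds

Consider a star whose center is the only guarded unit. Its $Dd$ leaves form $D$ groups of size $d$, and the center has one channel counting each group. Every channel of a leaf counts the center. Take $B=n$ and $s=\eta$.

For a set $A$ of leaves, the *flat instance* $A$ is defined as follows. Leaf $j$ has outcome $a_j$ if $j\in A$ and $1-a_j$ otherwise. The center's outcomes are independent fair coins. These instances have no spillovers.

**Theorem 4 (Lower bounds).** *Let $\alpha\le1/20$ and $\eta\le1/(16D)$. On the star, consider any non-adaptive log and any safe rule that is $\eta$-efficient at all flat instances.*

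*(i) The number of rounds satisfies*
$$R\ge\frac1{32\eta^2}\Big(\frac{\min\{d,\,1/(D\eta)\}}{16}\Big)^D.$$

*(ii) If $D=1$ and each round treats units independently at a fixed rate $p\le1/2$, then $R\ge e^{d/8}/2$. This holds even if safety is required only for responses with curvature at most 16 in the exposure.*

*(iii) If $D=1$, then with probability at least $0.7$ the log repeats some positive count of the center. Hence independent rounds, each with a fresh uniform treatment rate, need $R\ge\sqrt d$.*

*Two further bounds concern related problems, with the same restrictions on $\alpha$ and $\eta$ and with $D=1$.*

*(iv) Suppose a safe rule receives a candidate after the log is designed and must deploy it unchanged or abstain. If it deploys every candidate with probability at least $1-2\alpha$ at a flat instance of the star, then $R\ge d/(32\eta^2)$.*

*(v) Let $(L/2\eta)^{1/\gamma}\ge30$. On every large enough complete graph, with $B=n$ and $s=2$, $\eta$-efficiency at all $(\gamma,L)$-smooth responses requires $R\ge c\,\eta^{-2}(L/2\eta)^{1/\gamma}$.*

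Fix $\alpha\le1/20$ and $L$, and take $B=n$. By Theorems 2 and 4(i), the worst-case number of rounds for Lipschitz responses on graphs of maximum degree $d$ is
$$\tilde\Theta\big(\eta^{-2}\min\{d,1/\eta\}\big).$$
Part (v) shows that Theorem 2(i) has the optimal exponent for every $\gamma$.

Part (i) also prices the curvature assumption. On the one-channel star, a rule that may assume a fixed curvature bound needs only $\tilde O(\eta^{-5/2})$ rounds (Appendix A.5). A rule that must be safe without one needs order $\eta^{-3}$ when $d\ge1/\eta$, even if the true response is flat.

## 6 Discussion and Conclusion

**Main findings.** Smoothness matters for finding a good allocation, but it need not be assumed to certify one. With held blocks and a randomized selection, the number of rounds depends on the accuracy and the number of channels, and not on the size or degrees of the network.

**Scope and extensions.** Theorem 1 permits any search over $(h,q)$, so a heuristic candidate generator preserves safety. The log in Theorem 2(iii) does not depend on the graph, the guarded group or the budget, and can be collected before they are specified. A platform able to run a second experiment could instead test its chosen allocation directly. Our results concern decisions from one non-adaptive log.

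**Limitations.** The weights must be known, and a channel left off the list can still invalidate the guarantee. Logged rounds need not satisfy the guardrail. Algorithm 1 and the budget-feasible designs optimize over exponentially many allocations. The constants are too large for the six-month logs simulated in [1], and we report no experiments. We have not determined the optimal dependence on $\alpha$ and $\rho$, or the exact exponent for $D\ge2$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma 1 (Excess within a bin).** *For each unit $i$ there is an event $E_i$, of probability at least $1-1/R$, on which the following hold for all resolutions $h$ and bins $S$:*

*(a) $\hat\mu_{i,h}\ge\min_S\mu_i$ on $S$, and $0\le\mu_i(0,0)-\hat\mu_i^0\le2\tau_J$;*

*(b) $\sum_{x\in S}\pi_i(x)f(x)^2\le\theta^2$, where $f=(\hat\mu_{i,h}-\mu_i)_+$.*

*Proof.* By the Azuma–Hoeffding inequality, the mean of a block of $2^\ell$ rounds differs from the corresponding response by more than $\tau_\ell$ with probability at most $2e^{-\lambda}$. There are $2T$ blocks, including the control. If no such deviation occurs, (a) holds.

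Put $n_\ell=T/2^\ell$. For a bin $S$ with $\pi_i(S)\ge\lambda/n_\ell$, let $\zeta$ be the smallest number with
$$\pi_i\{x\in S:\mu_i(x)\le\zeta\}\ge\lambda/n_\ell .$$
This set is not random, and all level-$\ell$ blocks miss it with probability at most $e^{-\lambda}$. Each resolution has at most $n_\ell$ such bins, so there are at most $2T(J+1)$ such sets in all.

Let $E_i$ be the event that every such set is hit and no block mean deviates. Its complement has probability at most $(2J+6)Te^{-\lambda}\le1/R$.

On $E_i$, we have $\hat\mu_{i,h}\le\zeta+2\tau_\ell$ on $S$. Thus $f(x)>2\tau_\ell$ forces $\mu_i(x)<\zeta$, and the minimality of $\zeta$ gives
$$\pi_i\{x\in S:f(x)>2\tau_\ell\}\le\lambda2^\ell/T .$$
This also holds trivially if $\pi_i(S)<\lambda/n_\ell$. Since $f\le1\le2\tau_0$,
$$f^2\le4\tau_J^2+\sum_{\ell=1}^J4\tau_{\ell-1}^2\mathbf 1\{f>2\tau_\ell\}.$$
Integrating over $S$ gives at most $2\lambda/T+4J\lambda^2/T\le\theta^2$. ∎

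*Proof of the theorem.* Define
$$F=\sum_iw_i\mathbf 1\{E_i\text{ fails}\},\qquad X=\sum_iw_i\big(\hat\Delta_{i,h}(\hat a)-\Delta_i(\hat a)\big)_+ .$$
Then $\mathbb EF\le1/R$. Condition on the log and on $(h,q)$. By Lemma 1, the $i$th positive part has mean at most $\beta_{i,h}(q_i)+2\tau_J$ on $E_i$. It is always at most 2. The conditional mean of $X$ is therefore at most $\beta_h(q)+2F$.

Since $\beta_h(q)\ge\theta\ge2/R$, we get $\mathbb E[X/\beta_h(q)]\le2$. By Markov's inequality, $X\le2\beta_h(q)/\alpha$ with probability at least $1-\alpha$. The weights defining $G$ and $W$ are at most $2w_i$, so both estimates exceed the truth at $\hat a$ by at most $2X$. ∎

### A.2 Efficiency and design

**Lemma 2 (Perturbations give efficiency).** *Fix $h\le J$ and $\epsilon=2^{-h}$. Suppose each feasible $a$ has a random perturbation $a'$, whose law does not depend on the log, such that:*

- *$a'$ is feasible with probability at least $3/4$;*
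- *$\Pr[a'_j\ne a_j]\le2\epsilon$ for every $j$;*
- *$\sum_iw_i\beta_{i,h}(q_i^a)\le\bar\beta$, where $q_i^a(x)=\Pr[x_i(a')=x,\ a'\text{ feasible}]$.*

*Then Algorithm 1 is $\eta$-efficient at every $(\gamma,L)$-smooth response, provided*
$$\eta\ge40L(D\epsilon)^\gamma+(6\theta+8\bar\beta)/\alpha .\tag{2}$$
*If $a'=a$ and all bins are single states, smoothness and the first term of (2) can be dropped.*

*Proof.* Let $S_i(a')$ be the bin of $x_i(a')$, and put
$$Y(a')=\sum_iw_i\Big(\mu_i(x_i(a))-\min_{S_i(a')}\mu_i\Big)_+ .$$
If $a_i'=a_i$, the $i$th positive part is at most $L(\|e_i(a')-e_i(a)\|_\infty+\epsilon)^\gamma$. The norm has mean at most $2D\epsilon$. Jensen's inequality gives
$$\mathbb EY\le2\epsilon+L(3D\epsilon)^\gamma\le5L(D\epsilon)^\gamma .$$
In the single-state case, $Y=0$.

Let $q$ be the law of $a'$ conditioned on feasibility and on $Y\le4\,\mathbb EY$. This event has probability at least $1/2$. Hence $q_i\le2q_i^a$ and $\beta_h(q)\le\theta+2\bar\beta$.

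With probability at least $1-2\alpha$, the conclusion of Theorem 1 holds for the selected pair, if there is one, and $F\le1/(\alpha R)\le\theta/(2\alpha)$. Work on this event. By Lemma 1(a), every $a'$ in the support of $q$ satisfies
$$\hat G_h(a')\ge G(a)-2Y(a')-4F,$$
and likewise for $W$. By (2), if $G(a)\ge-s+\eta$, then $(h,q)$ passes and has score at least $W(a)-\eta$. Finally, $W(\hat a)$ is at least every passing score, whether the algorithm deploys or abstains. ∎

**Lemma 3 (A feasible logging law).** *Let $\nu_i$ be nonnegative measures on states, each of mass at most $\kappa$. There is a law $\pi$ on feasible allocations such that, for every feasible $a$,*
$$\sum_iw_i\frac{\nu_i(x_i(a))}{\pi_i(x_i(a))}\le\kappa .$$

*Proof.* Maximize $\sum_iw_i\sum_x\nu_i(x)\log\pi_i(x)$, summing over states that some feasible allocation induces. The objective is finite at the uniform law. At a maximizer, its derivative toward the point mass at $a$ is nonpositive. That derivative is the displayed sum minus a number no larger than $\kappa$. ∎

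### A.3 Proof of Theorem 2

For (i) and (ii), apply Lemma 3 with $\nu_i\equiv1/(d_i+1)$ and $\kappa=2$.

**Part (i).** Take the largest $\epsilon=2^{-h}$ with $40L\epsilon^\gamma\le\eta/2$, and put $m=\lfloor\epsilon B\rfloor$. Perturb a feasible $a$ in two steps.

1. Untreat a uniformly random set of $(|a|+m-B)_+$ treated units.
2. Independently choose a uniformly random set $U$ of $m$ units. Draw $v$ uniformly from $[0,1]$, and reassign the units of $U$ independently at rate $v$.

The result $a'$ is feasible. Each coordinate changes with probability at most $m/B+m/n\le2\epsilon$.

Fix a unit $i$ of degree $d$, and let $M$ be its number of neighbors in $U$. A binomial variable with $M$ trials and a uniform success probability is uniform on $\{0,\dots,M\}$. Given the two random sets, $k_i(a')$ is therefore uniform on $M+1$ consecutive integers. The identity $\binom dM/(M+1)=\binom{d+1}{M+1}/(d+1)$ and Vandermonde's formula give
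$$\mathbb E\frac1{M+1}\le\frac{n+1}{(m+1)(d+1)}\le\frac2{\rho\epsilon(d+1)} .\tag{3}$$
The interval meets at most $M/(\epsilon d)+2$ bins for each own treatment. Consequently
$$\sum_S\max_{x\in S}q_i^a(x)\le2\,\mathbb E\frac{M/(\epsilon d)+2}{M+1}\le\frac{12}{\rho\epsilon(d+1)} .$$
For any $u\le q_i^a$, inequality (1) and Cauchy–Schwarz now give
$$\beta_{i,h}(u)\le\theta\Big(\sum_S\max_Su\Big)^{1/2}\Big(\sum_x\frac{u(x)}{\pi_i(x)}\Big)^{1/2}\le\theta\Big(\frac{12}{\rho\epsilon}\sum_x\frac{u(x)}{(d+1)\pi_i(x)}\Big)^{1/2}.\tag{4}$$

Take $u=q_i^a$ and average over units. Jensen's inequality and Lemma 3 allow $\bar\beta=\theta\sqrt{24/(\rho\epsilon)}$. Since $1/\epsilon\le2(80L/\eta)^{1/\gamma}$, the hypothesis on $R$ implies (2). It also implies $2^h\le\theta^{-2}\le T$, so $h\le J$.

**Part (ii).** Take $a'=a$ and the smallest $h$ with $2^h\ge\max_id_i$. Bins are then single states. By (1), Jensen's inequality and Lemma 3, we may take $\bar\beta=\theta\sqrt{2(\max_id_i+1)}$. The hypothesis gives $h\le J$, and Lemma 2 applies.

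**Part (iii).** Put $Z=\log(R+1)$. The rate density $g$ satisfies $g(p)\ge1/(2Z(p+1/R))$. Let $\phi=(k+1)/(d+2)$ and $\xi\sim\mathrm{Beta}(k+2,d-k+1)$, so that $\mathbb E\xi\le2\phi$. By Jensen's inequality,
$$(d+1)\pi_i(1,k)=\phi\,\mathbb Eg(\xi)\ge\frac\phi{2Z(2\phi+1/R)} .$$
This is at least $1/(6Z)$ when $\phi\ge1/R$. The case $t=0$ is symmetric.

At most $2(d+2)/R$ states are left over. By (3), their total mass under $q_i^a$ is at most $6/(R\rho\epsilon)$. Use the first bound in (1) on them and (4) on the other states. This allows
$$\bar\beta=\frac6{R\rho\epsilon}+\theta\sqrt{\frac{72Z}{\rho\epsilon}},$$
and we conclude as in part (i). ∎

### A.4 Proof of Theorem 3

**Lemma 4 (Simultaneous smoothing).** *Let $m\ge D$ be an integer. There are measures $\nu_i$ of mass at most $\kappa=(C_0KDm^5)^D$, with $C_0$ absolute, that have the following property. Every feasible $a$ has a perturbation $a'$ that is feasible with probability at least $3/4$, changes each coordinate with probability at most $1/m$, and satisfies*
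$$\sum_iw_i\sum_x\big(\Pr[x_i(a')=x]-\nu_i(x)\big)_+\le5D/m .$$

*Proof.* If $B<16m^2$, take $a'=a$ and let $\nu_i$ be the indicator of the states that feasible allocations induce. There are at most $2(KB+1)^D$ of them. Assume from now on that $B\ge16m^2$. Write $\|k\|_H^2=k^\top H^{-1}k$ for positive definite $H$.

**A spanning list.** Fix a unit and suppress its index. Put $\Sigma(a)=\sum_ja_j\omega_j\omega_j^\top$. For a list $\mathbf z=(z_1,\dots,z_m)$ of feasible allocations, define
$$H=I+\sum_r\Sigma(z_r),\qquad Q=H+\sum_rk(z_r)k(z_r)^\top .$$
Say that $\mathbf z$ *spans* $a$ at this unit if $\Sigma(a)\preceq H$ and $\|k(a)\|_Q\le1$.

Suppose $z_0=a,z_1,\dots,z_m$ are independent draws from any one law. For a map $M$ from allocations to positive semidefinite $D\times D$ matrices, put $\Gamma=I+\sum_{r=0}^mM(z_r)$. The numbers $\operatorname{tr}(\Gamma^{-1}M(z_r))$ are nonnegative, exchangeable and sum to at most $D$. So the one for $r=0$ exceeds $1/2$ with probability at most $2D/(m+1)$.

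Otherwise $M(z_0)\preceq\Gamma/2$, which is equivalent to $M(z_0)\preceq I+\sum_{r\ge1}M(z_r)$. Taking $M=\Sigma$ and $M=\Sigma+kk^\top$ shows that spanning fails with probability at most $4D/m$.

This holds for every law of $a$ and every unit. By the minimax theorem for finite games, there is one law $\sigma$ on lists such that, for every feasible $a$,
$$\sum_iw_i\Pr_{\mathbf z\sim\sigma}[\mathbf z\text{ does not span }a\text{ at }i]\le4D/m .\tag{5}$$

**The perturbation.** Draw $\mathbf z\sim\sigma$ and independent $v_1,\dots,v_m$ uniform on $[1/2,1]$. Put
$$p=\Big(1-\frac1m\Big)a+\frac1{2m^2}\sum_rv_rz_r ,$$
and draw the $a'_j$ independently with means $p_j$. Each coordinate changes with probability at most $1/m$. Also $\sum_jp_j\le(1-\frac1{2m})B$, so Chebyshev's inequality gives $\Pr[|a'|>B]\le4m^2/B\le1/4$.

Fix a unit and a list that spans $a$ there. Given $v$, the count $k(a')$ has mean and covariance
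$$\bar k=\Big(1-\frac1m\Big)k(a)+\frac1{2m^2}\sum_rv_rk(z_r),\qquad V=\sum_jp_j(1-p_j)\omega_j\omega_j^\top .$$
Because $1-p_j\ge\frac1{2m}$ and $p_j\ge\frac1{4m^2}\sum_rz_{rj}$, we have $I+V\succeq H/(8m^3)$. Because $\Sigma(a)\preceq H$, we also have $V\preceq H$. The event
$$\mathcal N=\{\|k(a')-\bar k\|_H\le\sqrt m\}$$
therefore fails with probability at most $D/m$. For any $k\in\mathbb Z^D$, with the list still fixed,
$$\Pr[k(a')=k,\ \mathcal N]\le\sup_v\Pr[k(a')=k\mid v]\cdot\Pr_v\big[\|\bar k-k\|_H\le\sqrt m\big].\tag{6}$$

**The first factor in (6).** Let $\delta=1/(KD)$. The nonnegative function
$$\Big(\frac{\sin(\delta y/2)}{\delta y/2}\Big)^2=\int_{-\delta}^\delta\frac{1-|\xi|/\delta}\delta\,e^{\mathrm i\xi y}\,d\xi$$
equals one at zero. Multiplying over coordinates and taking expectations gives
$$\Pr[k(a')=k\mid v]\le\delta^{-D}\int_{[-\delta,\delta]^D}\prod_j\big|1-p_j+p_je^{\mathrm i\langle\xi,\omega_j\rangle}\big|\,d\xi .$$
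On this cube, $|\langle\xi,\omega_j\rangle|\le1$ and $\|\xi\|_2\le1$. For $|y|\le1$,
$$|1-p+pe^{\mathrm iy}|^2=1-2p(1-p)(1-\cos y)\le e^{-2p(1-p)y^2/3}.$$
The integrand is thus at most $e^{1/3}e^{-\xi^\top(I+V)\xi/3}$. Integrating over $\mathbb R^D$ bounds the first factor by
$$\frac{(5KD)^D}{\sqrt{\det(I+V)}}\le\frac{(CKDm^{3/2})^D}{\sqrt{\det H}} .$$

**The second factor in (6).** Put $y_r=H^{-1/2}k(z_r)$. For $\Lambda\subseteq\{1,\dots,m\}$, let $\operatorname{vol}(\Lambda)^2$ be the Gram determinant of $(y_r)_{r\in\Lambda}$, with $\operatorname{vol}(\emptyset)=1$. The Cauchy–Binet formula gives
$$\frac{\det Q}{\det H}=\det\Big(I+\sum_ry_ry_r^\top\Big)=\sum_{|\Lambda|\le D}\operatorname{vol}(\Lambda)^2 .$$
There are at most $(m+1)^D$ terms. Choose $\Lambda$ giving the largest, and condition on the $v_r$ outside $\Lambda$.

The vector $\sum_{r\in\Lambda}v_ry_r$ is uniform on a parallelepiped of $|\Lambda|$-dimensional volume $2^{-|\Lambda|}\operatorname{vol}(\Lambda)$. The event in (6) confines it to a Euclidean ball of radius $2m^{5/2}$. The second factor is therefore at most
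$$\frac{(8m^{5/2})^D}{\operatorname{vol}(\Lambda)}\le(Cm^3)^D\sqrt{\frac{\det H}{\det Q}} .$$

The two occurrences of $\det H$ cancel. So (6) is at most $(CKDm^{9/2})^D/\sqrt{\det Q}$.

**The dominating measure.** The vectors $k(a)$ and $k(z_r)$ all have $Q$-norm at most one, so $\|\bar k\|_Q\le1$. Since $H\preceq Q$, on $\mathcal N$ the count lies in
$$\mathcal E=\{k\in\mathbb Z^D:\|k\|_Q\le1+\sqrt m\}.$$
As $Q\succeq I$ and $m\ge D$, the unit cubes centered on $\mathcal E$ lie in the $Q$-ball of radius $3\sqrt m$. Hence $|\mathcal E|\le(6\sqrt m)^D\sqrt{\det Q}$.

Define
$$\nu_i(t,k)=\mathbb E_{\mathbf z\sim\sigma}\Big[\frac{(CKDm^{9/2})^D}{\sqrt{\det Q}}\,\mathbf 1\{k\in\mathcal E\}\Big].$$
This measure does not depend on $a$, and its mass is at most $(C_0KDm^5)^D$. It dominates the law of $x_i(a')$ restricted to the event that $\mathbf z$ spans $a$ at $i$ and $\mathcal N$ holds. By (5), the remaining mass has weighted average at most $4D/m+D/m$. ∎

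*Proof of the theorem.* Let $m=2^h$ be the largest power of two with
$$\theta^2m^2(4C_0KDm^6)^D\le1 .$$
The hypothesis on $R$ ensures that $m$ exists and that $m\ge94DL/(\alpha\eta)$. Also $m\le\theta^{-2}\le T$, so $h\le J$. Apply Lemma 3 to the measures of Lemma 4. The resulting law does not depend on $\eta$, $L$ or $\alpha$.

Put $u_i=\min\{q_i^a,\nu_i\}$. Since $q_i^a$ charges only feasible allocations, Lemma 3 gives
$$\sum_iw_i\sum_x\frac{u_i(x)^2}{\pi_i(x)}\le\sum_iw_i\sum_xq_i^a(x)\frac{\nu_i(x)}{\pi_i(x)}\le\kappa .$$
Each unit has at most $(4m)^D$ bins. Apply the first bound in (1) to $q_i^a-u_i$ and the second to $u_i$. By Cauchy–Schwarz,
$$\sum_iw_i\beta_{i,h}(q_i^a)\le\frac{5D}m+\theta\sqrt{(4m)^D\kappa}\le\frac{6D}m .$$
With $\epsilon=1/m$, $\gamma=1$ and $\theta\le1/m$, the right side of (2) is at most $94DL/(\alpha m)\le\eta$. ∎

### A.5 Proof of Theorem 4

Identify an allocation with its set of treated leaves. At the flat instance $A$, we have $G\equiv0$ and $W(a)=(|A|-|a\triangle A|)/n$. Efficiency therefore forces
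$$|\hat a\triangle A|\le\eta n\le2D\eta d\quad\text{with probability at least }1-2\alpha .\tag{7}$$
The alternatives in (i)–(iv) change only the mean of the center's Bernoulli outcome. We use the bound
$$\mathrm{KL}\big(\mathrm{Bern}(\tfrac12)\,\|\,\mathrm{Bern}(\tfrac12\pm\delta)\big)\le16\eta^2\qquad(0\le\delta\le2\eta).$$
By Pinsker's inequality, total variation at least $1/2$ requires divergence at least $1/2$.

**Part (i).** Put $r=\lfloor2D\eta d\rfloor$. Consider the sup-norm boxes of radius $r$ centered at the points of $\{1,\dots,d\}^D$ whose coordinates are multiples of $2r+1$. They are disjoint and exclude zero. Their number is
$$N=\Big\lfloor\frac d{2r+1}\Big\rfloor^D\ge\Big(\frac{\min\{d,1/(D\eta)\}}{16}\Big)^D .$$
The log is non-adaptive, so some box receives at most $R/N$ rounds in expectation. Choose $A$ whose counts are the midpoint of that box. For the alternative, lower the center's mean by $2\eta$ on the box.

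By (7), the output's count lies in the box with probability at least $1-2\alpha$ at the flat instance. Under the alternative such outputs are unsafe, so this probability is at most $\alpha$. The total variation is at least $1-3\alpha\ge1/2$, while the divergence is at most $16\eta^2R/N$. Thus $R\ge N/(32\eta^2)$.

**Part (ii).** Let $A$ contain all leaves. Take the alternative mean $\frac12-8(e-\frac34)_+^2$, whose derivative is 16-Lipschitz. Outputs satisfying (7) have $e\ge7/8$, where the alternative has $G\le-1/8<-s$.

The two data laws can be coupled to agree unless some round has $e>3/4$. By Hoeffding's inequality, this has probability at most $Re^{-d/8}$. Hence $Re^{-d/8}\ge1-3\alpha\ge1/2$.

**Part (iii).** Again let $A$ contain all leaves. Independently for each positive count, give the center mean $1/4$ or $3/4$ with equal probability. Let $\mathcal U$ be the event that no positive count repeats. On $\mathcal U$, the data have the same law under this mixture as at the flat instance.

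Given such data, each positive count has mean $1/4$, and is therefore unsafe, with posterior probability at least $1/4$. Safety and (7) give $\alpha\ge\frac14(\Pr[\mathcal U]-2\alpha)$, so $\Pr[\mathcal U]\le0.3$.

With fresh uniform rates, the counts are independent and uniform on $\{0,\dots,d\}$. A repeat then has probability at most $R^2/(2(d+1))$, which gives $R\ge\sqrt d$.

**Part (iv).** Repeat the argument of (i), using the $d$ positive counts as boxes. Hand the rule a candidate with the least-visited count.

**Part (v).** This is the usual hidden-bump argument [27]. Let $r=(2\eta/L)^{1/\gamma}$ and $n\ge1/r$. Let all units share one Bernoulli outcome with mean
$$\tfrac12+\big(2\eta-L\,\big||a|/n-u\big|^\gamma\big)_+ .$$
This response is $(\gamma,L)$-smooth. Let $u$ range over the positive multiples of $\lceil2rn\rceil/n$ up to one. This gives $N\ge\lfloor1/(3r)\rfloor\ge10$ disjoint bumps that exclude zero. Efficiency requires the output to land in the true bump with probability at least $0.9$.

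Under the constant mean $1/2$, some bump has output probability at most $3/N$ and at most $3R/N$ expected visits. For that bump, the total variation is at least $0.6$ and the divergence is at most $48\eta^2R/N$. Hence $R\ge N/(96\eta^2)$. ∎

**The star with known curvature.** Let $D=1$, and suppose the center's response has curvature at most a fixed $M\ge1$. Take a grid of counts that contains $0$ and $d$ and has gaps at most $\max\{1,\lfloor d\sqrt{\eta/M}\rfloor\}$. It needs $O(\sqrt{M/\eta})$ points. Log each point, with the center treated and untreated, for $C\eta^{-2}\log(M/(\alpha\eta))$ rounds.

Linear interpolation has bias at most $\eta/8$, and all four states of each leaf are logged. Apply Azuma–Hoeffding with a union bound for the center, and Markov's inequality to the average error over leaves. With probability $1-\alpha$, both $G$ and $W$ are estimated within $\eta/2$ at all allocations. Maximizing estimated gain subject to an estimated guardrail of at least $-s+\eta/2$ is then safe on this class and $\eta$-efficient. It uses $\tilde O(\eta^{-5/2})$ rounds.
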